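# Uncapacitated Lot-Sizing with Stock Upper Bounds and Nested Time Windows: The Exponent of a Tight Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$-period uncapacitated lot-sizing with stock upper bounds, stock fixed costs, stock overloads and backlogging, when the orders have production time windows with hard release dates, nested to depth $w$. The problem for which Wolsey gave an $O(n^2)$ formulation has depth one. For each fixed $w$ we give a tight extended formulation of size $O(n^{2w})$ and an $O(n^{2w})$ algorithm. We then show that, for each $\varepsilon>0$, some instances need $n^{2w-\varepsilon}$ inequalities in every tight linear formulation. This bound is unconditional, and it holds even without backlogging, overloads and stock fixed costs. When the depth is unrestricted, a stock bound in one period suffices to make the problem NP-hard and to force formulations of worst-case size $2^{\Omega(n/\log n)}$.

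**Keywords:** lot-sizing, stock upper bounds, production time windows, extended formulation, lower bound

**Mathematics Subject Classification:** 90C11, 90C27, 90C57, 90B30.

## 1 Introduction

Wolsey [17] gave an $O(n^2)$ shortest path formulation for lot-sizing with stock upper bounds, stock fixed costs, overloads and backlogging. It turns the stock bounds into orders with production time windows, as in [16], and it relies on these windows being non-inclusive. We ask how much of this result survives when the orders come with windows of their own, some inside others, and the warehouse is still limited.

Say that $[b',e']$ is *strictly inside* $[b,e]$ if $b<b'$ and $e'<e$. The *depth* $w$ of an instance is the largest length of a chain of windows, each strictly inside the previous one. Non-inclusive windows have depth one. Here we show that, for fixed $w$, the smallest tight formulation has worst-case size $n^{2w-o(1)}$. One might have expected $n^{w+1}$, as the orders fall into $w$ non-inclusive classes and a path need only record the period and one position per class. However a stock bound can split an order, and the amount produced then depends on the positions of the other classes in a different period.

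Stock upper bounds were studied by Love [11], by Atamtürk and Küçükyavuz [2] with stock fixed costs, and by Hwang and van den Heuvel [10] with backlogging. Production time windows were studied by Brahimi [5] and Wolsey [16]. Absi et al. [1] treat non-inclusive windows with early production and backlogging, and Hwang [9] gives polynomial algorithms for time windows without stock bounds. We know of no earlier complexity or polyhedral result for inclusive windows together with stock bounds.

Several of our tools come from elsewhere. Decomposing an earliest-due-date plan at its least urgent order is familiar in scheduling, see Baptiste [3]. Cutting intervals of equal length at fixed points is a device of van Herk [15]. The lower bound uses the covering argument of Yannakakis [18] and a variant of the quadratic inequalities of Fiorini et al. [7]. The recursion in Lemma 5 was suggested by the parametric shortest path examples of Carstensen, as simplified in [13], and by the register programs of Ben-Or and Cleve [4].

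Section 2 states the problem and describes its extreme solutions. Section 3 contains the formulation, and Section 4 the lower bounds.

## 2 The Problem and Background

### 2.1 An MIP Formulation

Order $k$ has size $D^k>0$ and window $[b^k,e^k]\subseteq[1,n]$. Orders with the same window are merged. Order $k$ cannot be produced before $b^k$. It is held in stock until $e^k$, and whatever is missing at that time is backlogged. Let $d_t=\sum_{k:e^k=t}D^k$ and $M\ge\sum_kD^k$, and let $\bar S_t\geq 0$ be the stock bound in period $t$.

As in [17], the variables $x_t,s_t,r_t,\delta_t$ are production, stock, backlog and stock in excess of $\bar S_t$, and $y_t,\sigma_t$ are the production and stock set-ups. In addition $\xi_{kt}$ is the amount of order $k$ produced in period $t$. One minimizes a linear function of $(x,s,r,\delta,y,\sigma)$ subject to

$$
\begin{aligned}
&s_{t-1}-r_{t-1}+x_t=d_t+s_t-r_t\ \ \forall t,\qquad s_0=r_0=s_n=r_n=0&&(1)\\
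&s_t\le\bar S_t+\delta_t,\quad x_t\le My_t,\quad s_t\le M\sigma_t\ \ \forall t&&(2)\\
&x_t=\sum_k\xi_{kt}\ \ \forall t,\quad \sum_t\xi_{kt}=D^k\ \ \forall k,\quad \xi_{kt}=0\text{ if }t<b^k&&(3)\\
&s_t\ge\hat s_t\equiv\sum_{k:e^k>t}\ \sum_{\tau\le t}\xi_{k\tau}\ \ \forall t&&(4)\\
&\xi,x,s,r,\delta\ge0,\qquad y,\sigma\in\{0,1\}^n.&&(5)
\end{aligned}
$$

When every $b^k=1$, this is the problem LS-U-SUB\* of [17]. By (1), $r_t$ equals $s_t-\hat s_t$ plus the amount that is due by $t$ and not yet produced. So $r$ is determined by the other variables, and $r\ge0$ is automatic.

Let $X$ be the set of feasible vectors $(x,s,r,\delta,y,\sigma)$. Its convex hull is a polytope plus the cone generated by the unit vectors of $\delta$. A *tight formulation* is a polyhedron that projects onto $\mathrm{conv}(X)$. Constants in $O(\cdot)$ may depend on $w$.

### 2.2 Basic Results

Number the orders by increasing $e^k$, breaking ties by increasing $b^k$. Then

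$$k'<k\text{ and }b^{k'}>b^k\ \Longrightarrow\ \text{the window of }k'\text{ is strictly inside that of }k.\qquad(6)$$

The *class* of $k$ is the largest length of a chain whose innermost window is that of $k$. Each class is non-inclusive, so it has at most $2n-1$ orders. For class $c$, let $B_c$ be the set of partial sums of its order sizes, including 0. Let $\Gamma^c_t$ and $\Delta^c_t$ be the amounts of class $c$ released by $t$ and due by $t$.

If each class is produced in index order, a plan is described by the cumulative productions, or *levels*, $A_1,\dots,A_w$. They are nondecreasing in time and satisfy $A_c\le\Gamma^c_t$. With $Z=A_1+\dots+A_j$ we have

$$\hat s_t=\Big(Z-\sum_{c\le j}\Delta^c_t\Big)^++\sum_{c>j}(A_c-\Delta^c_t)^+,\qquad(7)$$

provided that $j=1$ or that $A_c\ge\Delta^c_t$ for all $c\le j$.

Call $\xi$ a *priority plan* if $\xi_{kt}>0$ implies that every $k'<k$ with $b^{k'}\le t$ is complete by the end of $t$. Each point of $X$ has such a plan. Indeed, take a compatible $\xi$ maximizing $\sum kt\,\xi_{kt}$. If the condition failed, we could exchange some production of $k$ in $t$ with later production of $k'$. This would increase the sum, leave $x$ unchanged and increase no $\hat s_\tau$.

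Within a period we produce the orders by increasing index. From the start to the completion of an order $k$ of class $j$, a priority plan has the following properties.

i) Every $k'<k$ of class at most $j$ is complete, since $b^{k'}\le b^k$ by (6).

ii) No $k'>k$ is produced. If such an order has been started, then $b^{k'}<b^k$, so its class is less than $j$.

iii) While $k$ itself is being produced in period $t$, one has $A_c=F_c(k,t)$ for all $c>j$. Here $F_c(k,t)\in B_c$ is the total size of the orders $k'<k$ of class $c$ with $b^{k'}\le t$.

In particular each class is produced in index order. If $u<u'$ are consecutive production periods of $k$, we call $[u,u'-1]$ a *pause* of $k$. Define

$$H_j=\Big\{\bar S_t+\sum_{c\le j}\Delta^c_t-\sum_{c>j}(A_c-\Delta^c_t)^+:\ 1\le t\le n,\ A_c\in B_c\text{ for }c>j\Big\},$$

so that $|H_j|=O(n^{w-j+1})$. Also define

$$\Lambda_t(\hat s)=\{(s,(s-\bar S_t)^+,\sigma):\ s\in\{\hat s,\bar S_t,M\},\ \sigma\in\{0,1\},\ \hat s\le s\le M\sigma\},$$

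where for $t=n$ we require $s=0$.

**Lemma 1** *Take a vertex of $\mathrm{conv}(X)$ and a priority plan for it. Then $(s_t,\delta_t,\sigma_t)\in\Lambda_t(\hat s_t)$ for all $t$. During each pause of an order of class $j$, one has $A_1+\dots+A_j\in H_j$.*

**Proof.** At a vertex $\delta_t=(s_t-\bar S_t)^+$. If $s_t\notin\{\hat s_t,\bar S_t,M\}$, then $s_t$ and $r_t$ can be moved together in both directions, along with $\delta_t$ if $s_t>\bar S_t$. This proves the first claim.

Let $I=[u,u'-1]$ be a pause of an order $k$ of class $j$. By i) and ii), $A_1+\dots+A_j$ is constant on $I$. Call a pause of an order $k'<k$ *inner* if it meets $I$. Such an order is incomplete at the end of $u$, so $b^{k'}>u$, and it is complete by the end of $u'$. Thus inner pauses lie in $[u+1,u'-1]$. The same argument applies to any two pauses that meet. So the maximal inner pauses are disjoint, and the one containing a period $\tau$ belongs to the largest $k'<k$ that is partly produced at the end of $\tau$.

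Move $\epsilon$ units of $k$ from $u'$ to $u$. For each maximal inner pause $[v,v'-1]$, move $\epsilon$ units of its order from $v$ to $v'$. For small $\epsilon$ of either sign this gives a plan with the same set-ups, in which $x_u$ has changed by $\epsilon$. The value $\hat s_\tau$ changes by $\epsilon$ if $\tau\in I$, $\tau<e^k$, and every partly produced $k'<k$ is due by $\tau$. Call these periods *critical*. The other values $\hat s_\tau$ do not change.

Suppose that no critical period has $\hat s_\tau=\bar S_\tau$. In each critical period with $s_\tau=\hat s_\tau$, change $s_\tau$ by $\epsilon$, and also $\delta_\tau$ if $s_\tau>\bar S_\tau$. Here $\sigma_\tau=1$, as part of $k$ is in stock. Recompute $r$ from (1). Both signs of $\epsilon$ give points of $X$, which is impossible at a vertex.

So $\hat s_\tau=\bar S_\tau$ for some critical $\tau$. By i), $A_c\ge\Delta^c_\tau$ for $c\le j$. For $c>j$, either $A_c\in B_c$, or the term of class $c$ in (7) is zero and $A_c$ can be replaced by 0. Now (7) gives the second claim. □

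## 3 The Extended Formulation

Several orders may be partly produced at once, and recording all their levels would be too expensive. We therefore produce each order of an intermediate class in a separate network, which remembers only the sum of the outer levels.

The main network $\mathcal N_0$ has *base* $j=1$ and *horizon* $n+1$. For each order $k$ of class $j$ with $1<j<w$, there is a network $\mathcal N_k$ with base $j$ and horizon $e^k$. A network with base $j$ has nodes $(t,y,Z,A_{j+1},\dots,A_w)$ with $1\le t\le n$ and $y\in\{0,1\}$, where:

- in $\mathcal N_0$, $Z\in(H_1\cup B_1)\cap[0,\Gamma^1_t]$, and in $\mathcal N_k$, $Z\in H_j$;
- $0\le A_c\le\Gamma_t^c$ for $c>j$, and $A_c\in B_c$ for $j<c<w$;
- if $j<w$, then $A_w\in B_w$ or $Z+A_{j+1}+\dots+A_w\in H_w$.

Each move contributes to the vector $(x,s,\delta,y,\sigma)$. There are three types of move.

*Production.* If $y=1$, raise $A_w$ to its next allowed value, or raise $Z$ to its next allowed value. The latter requires $A_w\in B_w$ when $j<w$. The increase is contributed to $x_t$.

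*End of period.* Pass to period $t+1$ with a new value of $y$, which is contributed to $y_{t+1}$. If $t$ is less than the horizon, also contribute an element of $\Lambda_t(\hat s)$, with $\hat s$ given by (7). In $\mathcal N_0$ there are source arcs that choose $y_1$ and set all levels to zero, and sink arcs that end period $n$ when everything has been produced.

*Call.* This produces a whole order $k$ of class $i$, where $j<i<w$. In $\mathcal N_{k_0}$ we require $k<k_0$. Write $\mathbf a=(Z,A_{j+1},\dots,A_{i-1})$. The call may start in a period $u\ge b^k$ if:

- $y=1$, $A_i$ is the level just before order $k$, and $A_c=F_c(k,u)$ for $c>i$;
- $A_c\ge\Delta^c_{e^k-1}$ for $j<c<i$, and in $\mathcal N_0$ also $Z\ge\Delta^1_{e^k-1}$.

During the call, $h=Z+A_{j+1}+\dots+A_i$ rises from its initial value $h_0$ to $h_0+D^k$. Divide $H_i$ into *groups* by scanning it upwards, starting a new group at each element that exceeds the first element of the current group by at least $D^k$. The groups do not depend on $h_0$. The set $H_i\cap[h_0,h_0+D^k]$ consists of a final segment of one group followed by an initial segment of the next, either of which may be empty. We call these segments *runs*.

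The call has at most five steps, one for each run and one for each gap before, between or after the runs. The steps are joined by auxiliary nodes that record $\mathbf a$, $k$, the step number and the current period $t$. Let $\langle t,h\rangle$ denote the node $(t,1,h,F_{i+1}(k,t),\dots,F_w(k,t))$ of $\mathcal N_k$.

- A step over a gap stays in period $t$ and contributes the length of the gap to $x_t$.
- A step over a run with ends $h\le h'$ passes to any period $v\ge t$. It contributes the vector of any path from $\langle t,h\rangle$ to $\langle v,h'\rangle$ in $\mathcal N_k$. For each $\tau\in[t,v-1]$ that is at least $e^k$ and less than the caller's horizon, it also contributes an element of $\Lambda_\tau(\hat s)$, where $\hat s$ is given by the caller's formula (7) without the terms $c\ge i$.

If the last step ends in period $u'$, the call returns with $y=1$, the same $\mathbf a$, the level $A_i+D^k$, and $A_c=F_c(k,u')$ for $c>i$.

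**Lemma 2** *Every vector contributed by a source-sink path of $\mathcal N_0$, with $r$ computed from (1), lies in $X$. Every vertex of $\mathrm{conv}(X)$ is obtained in this way.*

**Proof.** Expand all calls, reading an increase of $Z$ in $\mathcal N_k$ as production of $k$. This gives nondecreasing levels that respect the release dates and rise only in periods with a set-up. Each $y_t$ is contributed once.

Horizons do not increase along a sequence of nested calls. So $(s_\tau,\delta_\tau,\sigma_\tau)$ is contributed exactly once, by the innermost active network whose horizon exceeds $\tau$. If this is a network $\mathcal N_k$ with base $j$, the conditions on the active calls give $A_c\ge\Delta^c_\tau$ for all $c\le j$. Hence (7) is valid. The terms omitted in a step over a run are zero, because the classes concerned have produced only orders that are due by $\tau$. So the correct $\hat s_\tau$ is used, and the vector lies in $X$.

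Conversely, follow a priority plan of a vertex through time. Orders of classes 1 and $w$ are produced by production moves. By Lemma 1 they pause only at allowed values.

Each other order $k$, of class $i$ say, is produced by a call. The starting conditions hold by i) and iii). By i) and ii), only $k$ and orders $k'<k$ of larger class are produced during the call. By Lemma 1, $k$ pauses only at values $h\in H_i$, so each gap is crossed within one period. When $h$ reaches the first value of a run, and when it leaves the last value or completes the order, the levels are those of a node $\langle t,h\rangle$ by iii). Between these two moments the plan is a path of $\mathcal N_k$, by downward induction on the class. Finally Lemma 1 shows that the required stock vectors are available in the sets $\Lambda_t$. □

**Theorem 3** *For fixed $w$, every instance of depth at most $w$ has a tight formulation with $O(n^{2w})$ variables and constraints, and can be solved with $O(n^{2w})$ arithmetic operations.*

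**Proof.** A network with base $j$ has $O(n\cdot n^{w-j+1}\cdot n^{w-j})=O(n^{2(w-j)+2})$ ordinary nodes and arcs. As $i<w$, the tuple $\mathbf a$ takes $O(n^{2(w-j)-1})$ values. A step of a call is specified by $\mathbf a,k,t,v$ and its number, so there are also $O(n^{2(w-j)+2})$ steps.

For each node of $\mathcal N_0$, consider the set of vectors contributed by paths from that node to the sink. For $\mathcal N_k$, take each period $v$, each group $G$ and each node with $Z\in G$. Consider the set of vectors of paths from that node to $\langle v,\max G\rangle$, and the set of vectors of paths from $\langle v,\min G\rangle$ to that node. These suffice, since every run is a final or an initial segment of a group.

Include the sets $\Lambda_t(\hat s)$, each with at most six elements, and discard empty sets. Removing the first or last arc of a path expresses each set $S$ as a union of *rules* of the form $\{a\}+S_1+\dots+S_l$. This recursion is acyclic, as calls pass to larger bases.

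The network $\mathcal N_0$ gives $O(n^{2w})$ rules. The groups partition $H_j$, so each pair $(k,v)$ with $k$ of class $j$ gives $O(n^{2(w-j)+2})$ rules. There are $O(n^2)$ such pairs and $j\ge2$. So there are $O(n^{2w})$ rules in all.

We now use the construction of Martin, Rardin and Campbell [12]. Give each rule a nonnegative weight. For each set, require the total weight of the rules defining it to equal the total weight of its uses, plus one for the source. Take the weighted sum of the vectors $a$. For any linear objective, the minima computed by the recursion form a dual solution, whose value is attained by a path. So this system projects onto the convex hull of the path vectors. Adding (1) and the rays in $\delta$ gives $\mathrm{conv}(X)$ by Lemma 2.

The recursion itself is the algorithm. The runs are found by binary search, once for each $(\mathbf a,k)$ in each network. The costs of the sets $\Lambda_\tau$ in a step are obtained from partial sums over $\tau$, computed once for each $\mathbf a$. Each rule then takes constant time. □

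## 4 The Lower Bound

We repeatedly take an affine function that is nonnegative on the current subset of $X$, and keep only its zeros. We call this *restricting*. The convex hull of the current subset is always a face of $\mathrm{conv}(X)$.

We first restrict to $r=\delta=0$. Every order is then produced within its window, and $s_t=\sum_{\tau\le t}(x_\tau-d_\tau)\le\bar S_t$. A function on the current subset is *visible* if it agrees there with an affine function of $(x,y)$. We take $\bar S_t=M=\sum_kD^k$ unless stated otherwise, and write $[\,\cdot\,]$ for the indicator of a condition.

### 4.1 Blocks

Fix a positive integer $\mu$. A *block* consists of an opening period followed by stages $g=1,\dots,G$, with one spare period after each stage. Stage $g$ has $m_g$ periods, numbered $0,\dots,m_g-1$, and a *rate* $\mu_g$.

An order of size $\mu_g$ is due in each period of stage $g$, and an order of size $\mu$ is due in its spare period. The last two of these orders are released in the first period of stage $g$. The others are released in the first period of stage $g-1$, or in the opening period if $g=1$. These windows are non-inclusive.

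Another block, possibly with an insertion of its own, may be inserted between the opening period and the first stage. The *span* of a block includes the inserted periods. We make the following *standard restrictions* for all blocks, in the order listed.

a) Production in the span equals the total size of the orders with windows in the span. Each block then produces just its own orders in its own periods. At the end of such a period the stock is $Z$ plus the stock of its own orders, where $Z$ now denotes the stock entering the span.

b) Each stage has exactly one set-up. At least one is needed, because the stage is the window of an order. The number $i_g$ of the set-up period is the *option* of the stage. The production $x'_g$ in the spare period is zero, unless the stage is a reading stage as defined below.

c) The block's own stock just before stage $g$ equals its lower bound $\mu_gi_g$.

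An inserted block now has entering stock $Z+\mu_1i_1$. With $\mu_{G+1}i_{G+1}=0$, production in period $i$ of stage $g$ is

$$[i_g=i]\,\big(\mu_g(m_g-i)+\mu+\mu_{g+1}i_{g+1}-x'_g\big),\qquad(8)$$

and the stock at the end of the set-up period is

$$Z+\mu_g(m_g-1-i_g)+\mu+\mu_{g+1}i_{g+1}-x'_g.\qquad(9)$$

Later in the stage the stock is smaller. Earlier in the stage it is at most $Z+\mu_g(i_g-1)$. Conversely, every choice of options and of values $0\le x'_g\le\mu$ respects the windows, so only the stock bounds have to be checked.

A *reading stage* $g$ has $m_{g+1}=m_g$ and $\mu_g=\mu_{g+1}=\mu$, and has stock bound $\mu m_g$ in each of its periods.

For integers $a,\gamma$ and $Q\ge1$, put $\kappa=(Q-1)/2$ and

$$\theta_Q(a,\gamma)=(a-Q\gamma-\kappa)^2-\big((a\bmod Q)-\kappa\big)^2 .$$

This is nonnegative, and it vanishes exactly when $\gamma=\lfloor a/Q\rfloor$.

**Lemma 4** *Suppose that $0\le Z<\mu$. Every function of a single option is visible. Moreover:*

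*i) If stage $g$ is not a reading stage, then $\phi(i_g)\,i_{g+1}$ is visible for every $\phi$. For integer-valued $\phi$ one may restrict to $\lfloor i_{g+1}/Q\rfloor=\phi(i_g)$.*

*ii) If stage $g$ is a reading stage, one may restrict to $i_{g+1}=i_g$ and $x'_g=Z$. Every value of $i_g$ then satisfies the bounds of the stage, and $\phi(i_g)Z$ is visible for every $\phi$.*

**Proof.** The indicators $[i_g=i]$ are $y$ variables. In i) we have $x'_g=0$, so (8) shows that $[i_g=i]\,i_{g+1}$ is visible. Hence $\theta_Q(i_{g+1},\phi(i_g))$ is visible, and we restrict to its zeros.

In ii), restrict (9) to equal its bound $\mu m_g$. This gives $x'_g=Z+\mu(i_{g+1}-i_g)$. As $x'_g\ge0$ and $Z<\mu$, it follows that $i_{g+1}\ge i_g$, and we restrict to equality. The bound also holds earlier in the stage, since $Z+\mu(i_g-1)<\mu m_g$. Finally (8) becomes $[i_g=i](\mu(m_g+1)-Z)$. □

We always make the restriction in ii). The restriction in i) is called a *link*. It makes the next option a pair, consisting of a prescribed function of the present option and a free value in $\{0,\dots,Q-1\}$.

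### 4.2 The Instance

**Lemma 5** *Fix integers $w\ge1$ and $\rho\ge6$, and put $\lambda=(2w-1)\rho-5$. For each integer $q\ge2$ there is an instance of depth $w$ with $n=\Theta(q^\rho)$ periods, at most $n$ orders and integer data of size $O(n^{2w+1})$, with the following property. After suitable restrictions there are functions $Y$ and $\tau$ on the current set such that:*

*i) $(Y,\tau)$ ranges over all of $\{0,\dots,q^\lambda-1\}\times\{0,\dots,q^\rho-1\}$;*

*ii) every function of at most three base-$q$ digits of $Y$ is visible;*

*iii) $\phi(\tau)$ and $\phi(\tau)Y$ are visible for every $\phi$.*

**Proof.** Put $m=q^\rho$ and $\mu=m^{2w}$, and suppose first that $w\ge2$. The horizon consists of period 1, a nest of blocks $U_w\supset\dots\supset U_2$, a second nest $U_{w+1}\supset\dots\supset U_{2w-1}$, and period $n$. One further order has size $m^w-1$ and window $[1,n]$. Each nest has $w-1$ blocks, so the depth is $w$. By a), the further order is produced only in periods 1 and $n$. Thus both nests have entering stock $x_1$.

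*Building a large stock value.* The block $U_2$ has two stages of $m$ periods, with rates $m$ and 1, and neither is a reading stage. Its first stage has stock bound $m^w-1+\mu$. Put $u_2=i_1$ and $u_1=m-1-i_2$.

For $3\le c\le2w-2$, the block $U_c$ has three stages of $m$ periods, with rates $m^{c-1},\mu,\mu$. A link imposes $i_2=i_1$, and stage 2 is a reading stage. Put $u_c=m-1-i_1$ if $c\le w$, and $u_c=i_1$ if $c>w$. All entering stocks are less than $\mu$, so Lemma 4 applies.

Let $W_c=\sum_{a\le c}m^{a-1}u_a$ and $W=W_{2w-2}$. Restrict the stock (9) in the first stage of $U_2$ to equal its bound. This says that

$$x_1+\sum_{c=1}^wm^{c-1}(m-1-u_c)=m^w-1,\qquad\text{that is,}\qquad x_1=W_w.$$

The stock earlier in that stage is at most $m^w-1+m^2$, which is within the bound. So every choice of $u_1,\dots,u_{2w-2}$ is feasible.

The stock entering $U_c$ is $W_c+m^w-m^c$ if $c\le w$, and $W_{c-1}$ if $c>w$. In particular the stock entering the last block is $W$. By Lemma 4, $\phi(u_c)W_{c-1}$ is visible for all $\phi$: use part i) for $c=2$ and part ii) for $c\ge3$. By induction each $W_c^2$ is visible, and so is each $(W_{c-1}+\phi(u_c))^2$.

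Let $z_1,\dots,z_L$ be the base-$q$ digits of $W$, most significant first, where $L=(2w-2)\rho$. Each remainder $T_j=W\bmod q^{L-j}$ has the form $W_{c-1}+\phi(u_c)$. Therefore

$$T_j\text{ and }T_j^2\text{ are visible for }0\le j\le L.\qquad(10)$$

*The last block.* Its purpose is to recover the digits of $W$ without further nesting. All its rates are $\mu$. Stage 1 is a reading stage with $m$ periods. Its option, which is also that of stage 2, is called $\tau$. Stage 3 has $q^{\rho-5}$ periods and an unrestricted option $u$. Stages 2 and 3 are not reading stages. By Lemma 4, $\phi(\tau)W$ and $\phi(\tau)u$ are visible.

The rest of the block consists of *steps*. A step is a reading stage, linked to the preceding stage, followed by a non-reading stage that copies it. For each $J\subseteq\{1,\dots,L\}$ with $|J|=3$ there is a *round* of $2^L-1$ steps. The option of step $p$ of this round encodes:

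- a free *guess* $\gamma_p\in\{0,\dots,q-1\}$;
- the value $u$ and the sum $R_p=\gamma_1+\dots+\gamma_{p-1}$;
- the guesses $\gamma_{2^{j-1}}$ with $j\in J$ and $2^{j-1}<p$.

Everything except $\gamma_p$ is a function of the preceding option, as a link requires. Each stage needs at most $2^Lq^\rho$ periods. The number of stages does not depend on $q$, so $n=\Theta(q^\rho)$, and the bounds on the data follow.

*Forcing correct guesses.* Give step $p$ the label $j$ if $p$ is an odd multiple of $2^{j-1}$. The labels in a round are thus $1,2,1,3,1,2,1,\dots$. For $j=1,\dots,L$ in turn, we restrict every guess with label $j$ to equal $z_j$, and show that $z_iz_j$ is visible for $i\le j$.

Suppose that this has been done for the labels below $j$. Let $p$ have label $j$, and let $i<j$. The steps $p^\pm=p\pm2^{i-1}$ have label $i$, and all steps between them other than $p$ have labels below $j$. So the visible function

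$$\gamma_{p^+}R_{p^+}-\gamma_{p^-}R_{p^-}=z_i\sum_{p^-\le p'<p^+}\gamma_{p'}$$

equals $z_i\gamma_p$ plus products $z_iz_{i'}$ with $i'<j$. Hence $z_i\gamma_p$ is visible. By Lemma 4 ii), $\gamma_pW$ is visible, and therefore so is

$$\gamma_pT_{j-1}=\gamma_pW-\sum_{i<j}q^{L-i}z_i\gamma_p .$$

Together with (10), this shows that $\theta_Q(T_{j-1},\gamma_p)$ is visible for $Q=q^{L-j}$. Restricting to its zeros gives $\gamma_p=z_j$. The visible functions $z_i\gamma_p$ and $\gamma_p^2$ become $z_iz_j$ and $z_j^2$, which completes the induction.

Now put $Y=q^Lu+W$, which has $L+\rho-5=\lambda$ digits. Every choice of $(W,u,\tau)$ survives, with correct guesses, and this gives i). The last option of round $J$ determines $u$ and the digits $z_j$ with $j\in J$, which gives ii). Property iii) follows from the first three stages.

For $w=1$, take only the first three stages of the last block, with $W=L=0$. □

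### 4.3 Counting Inequalities

We use the sunflower lemma of Erdős and Rado [6]: a family of more than $s!\,P^s$ distinct sets of size $s$ contains $P+1$ sets whose pairwise intersections are all equal. Regard an $s$-tuple as a set of (position, value) pairs. The lemma then gives $P+1$ tuples which, in each position, are either all equal or all different.

**Theorem 6** *Fix $w\ge1$ and $\varepsilon>0$. For all large $n$ there is an $n$-period instance of depth $w$, with at most $n$ orders and integer data of size $O(n^{2w+1})$, for which every tight formulation has at least $n^{2w-\varepsilon}$ inequalities. This remains true if backlogging and overloads are forbidden and only the projection onto $(x,y)$ has to be described.*

**Proof.** Take the instance of Lemma 5 with $\rho\geq 6$ and $5/\rho<\varepsilon$. There are $N=q^{\lambda+\rho}=q^{2w\rho-5}$ pairs $(Y,\tau)$. Consider a tight formulation with $\nu$ inequalities, among which we include $0\le1$. We may assume that $\nu\le N$.

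For each pair choose a corresponding point of the current set, and a point of the formulation that projects onto it. To each inequality associate the set $C$ of pairs at whose chosen points it is strict.

The points of the formulation that project into our face are cut out by equations. So by Farkas' lemma, a visible nonnegative function $f$ equals, on these points, a nonnegative combination of the $\nu$ slacks. Consequently, if $f$ is positive at a pair, then one of the sets $C$ contains that pair and $f$ is positive throughout $C$.

Fix a pair $(Y^0,\tau^0)$. Write $Y_1,\dots,Y_\lambda$ for the digits of $Y$, most significant first. Choose random sets $E_j\subseteq\{0,\dots,Y^0_j-1\}$ and $E\subseteq\{0,\dots,q^\rho-1\}$. We always put $\tau^0$ in $E$, and make every other choice of membership independently with probability $1/2$. Let $\alpha_j=[Y_j\in E_j]$ and $\beta_j=[Y_j>Y_j^0]$, and define

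$$\psi=\Big(1-\sum_j\alpha_j\Big)^2+q^\lambda\sum_j\beta_j\Big(1-\sum_{i<j}\alpha_i\Big)^2,\qquad f=\psi-[\tau\notin E]\,(Y-Y^0+1).$$

The function $f$ is visible by Lemma 5. We claim that $\psi\ge Y-Y^0+1$. If $Y<Y^0$ this is clear, and if $Y=Y^0$ both sides are 1. If $Y>Y^0$, the first position in which the digits differ contributes $q^\lambda$ to $\psi$. So $f\ge0$, and $f(Y^0,\tau^0)=1$.

It follows that some set $C$ containing $(Y^0,\tau^0)$ has the property that $f$ is positive throughout $C$ with probability at least $1/N$. Assign the pair to such a set, and do this for all pairs.

Put $P=\lceil2^{\lambda+1}\ln N\rceil$, and suppose that more than $(\lambda+1)!\,P^{\lambda+1}$ pairs are assigned to the same $C$. Among them take $P+1$ tuples $(Y_1,\dots,Y_\lambda,\tau)$ as in the sunflower lemma. Let $(Y^0,\tau^0)$ be one with the largest $Y$, and consider its random function $f$. There are two cases.

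i) All the values $Y$ are equal. Then the values $\tau$ are distinct, and $f$ vanishes at each of the other $P$ pairs for which $\tau\notin E$.

ii) The first position in which the digits differ is $j$. Then each of the other $P$ pairs has $Y_j<Y^0_j$. For such a pair, consider the event that $Y_j\in E_j$, that $Y_i\notin E_i$ for all $i>j$, and that $\tau\in E$. On this event $\alpha_j$ is the only nonzero $\alpha_i$, and $\beta_i=0$ for $i\le j$. So $f=\psi=0$ at the pair. In positions where the tuples agree, the condition holds automatically. In the other positions, different pairs involve different random choices.

In both cases there are $P$ independent events, each of probability at least $2^{-\lambda-1}$, and each gives a zero of $f$ in $C$. So $f$ is positive throughout $C$ with probability at most $(1-2^{-\lambda-1})^P<1/N$, a contradiction. Therefore

$$\nu\ge\frac{N}{(\lambda+1)!\,P^{\lambda+1}}=\Omega\Big(\frac{n^{2w-5/\rho}}{(\log n)^{\lambda+1}}\Big).$$

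For a general large $n$, take the largest $q$ that fits and append idle periods. The last assertion holds because, after imposing $r=\delta=0$, we have used only functions of $(x,y)$. □

Note that for $w=1$ and $r=\delta=0$, the release dates are equivalent to the stock bounds $s_t\le\Gamma^1_t-\Delta^1_t$. So Theorem 6 also applies to LS-U-SUB\* itself. The theorem concerns formulation size, and does not give a lower bound on running time.

### 4.4 Unrestricted Depth

Göös, Jain and Watson [8, Theorem 1 and the remark following it] show that some 0-1 knapsack polytopes with $l$ items need $2^{\Omega(l/\log l)}$ inequalities in every extended formulation. The reduction to knapsack is described in [14].

**Theorem 7** *With unrestricted depth the problem is NP-hard, and there are instances for which every tight formulation has $2^{\Omega(n/\log n)}$ inequalities. Both statements hold without backlogging, overloads or stock fixed costs, and with a stock bound in only one period.*

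**Proof.** Given positive integers $a_1,\dots,a_l$ and $B$, form a nest of $l$ blocks with $\mu=1$. Block $c$ has a single stage, with two periods and rate $a_c$. In the innermost block insert one period with stock bound $B$, so that $n=4l+1$.

Make the standard restrictions, and restrict production in the inserted period to zero. Its stock is then $\sum_ca_ci^c$, where $i^c\in\{0,1\}$ is the option of block $c$. The resulting face therefore projects onto

$$\mathrm{conv}\Big\{i\in\{0,1\}^l:\ \sum_ca_ci^c\le B\Big\},$$

and the size bound follows from [8].

With integer data, Lemma 1 and induction on the class show that all vertices of $\mathrm{conv}(X)$ are integral. Their encoding length is polynomial. The $O(l)$ restrictions have integer coefficients of polynomial length, so they can be imposed in turn by lexicographic weights of polynomial length in the objective. Maximizing $\sum_ca_ci^c$ over the face then decides the subset sum problem. □
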